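\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\widetilde{x}}

\begin{document}

\title[A Short Proof for Network and Panel Distribution Regression]
{A Short Proof of the Functional Central Limit Theorem for Network and Panel
Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the functional central limit theorems of
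Chernozhukov, Fern\'andez-Val and Weidner for logistic distribution regression
with two-way fixed effects. The proof compares the estimation error of the index
with an explicit array made of the row and column sums of the scores. Convexity
shows that the Euclidean distance between the two is bounded in probability,
uniformly over the thresholds. One Taylor expansion then yields the bias and the
limit process of the coefficients and of the counterfactual distributions. The
argument needs no approximation to the inverse Hessian, no second order
expansion of the individual fixed effects, and no entropy bounds. It covers
discrete, continuous and mixed outcomes, allows for missing observations, and
gives a rate for the remainder.
\end{abstract}

\maketitle

\section{Introduction}

Distribution regression describes the conditional distribution of an outcome by
one binary regression for each threshold. With panel or network data, each
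regression has an unobserved effect for every row and every column of the data
set. Estimating these effects produces a bias as large as the standard error, an
instance of the problem of \citet{NS48}. Confidence bands for quantile effects
require control of this bias, and of the sampling error, at all thresholds at
once. \citet{CFW24}, henceforth CFW, achieved this with a functional central
limit theorem (FCLT) for the fixed effects estimators and its counterpart for
the bias corrected estimators. These are their Theorems 1 and 2. In this paper
we prove both by a shorter and more elementary argument.

The proof of CFW expands each of the $n$ fitted indices to second order, with an
error of $o_P(n^{-1/2})$ in every entry. It starts from a Euclidean bound,
improves it by iteration in the maximum norm, and then expands the likelihood
equations to third order. These steps rest on an entrywise approximation to the
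inverse Hessian of the fixed effects, taken from \citet[Lemma D.1]{FW16}.
Uniformity in the threshold comes from two entropy inequalities and a tightness
theorem for Gaussian-dominated semimetrics.

We avoid the entrywise analysis. Divide the total score of each row by the
information in that row, do the same for each column, and let $z_{ij}$ be the
sum of the ratios for row $i$ and column $j$. Adding $z$ to the true index
almost solves the likelihood equations. In the linearized equation for a row,
the ratio for that row cancels the score exactly, and the column ratios average
out because they are independent and centered. Convexity then places the
estimation error within Euclidean distance $O_P(1)$ of $z$, whose own length is
of order $n^{1/4}$. This is accurate enough to replace the estimation error by
$z$ in every quadratic term. The linear terms need no approximation, because the
likelihood equations determine them. One fourth moment inequality, proved
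directly, makes every step uniform in the threshold and also gives tightness.
The only limit theorems that we quote are the Lindeberg theorem and the textbook
criterion for weak convergence of bounded processes.

\medskip
\paragraph{\textbf{Literature review}}
The closest work is CFW, which builds on the single threshold theory of
\citet{FW16}. We keep several of its devices: the parametrization by the index,
the weighted projections that isolate the parameters of interest, localization
by convexity around a linear approximation, and the split of the quadratic term
into row, column and cross parts. The ratio of a unit's score to its information
is also familiar. It is the leading term of the estimated effects in these two
papers, and in the work of \citet{SY99} and \citet{GSZ23} on paired comparisons.
What we add is the direct verification that $z$ is accurate to $O_P(1)$, and the
observation that the theorems need nothing finer. The convexity argument is of
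the kind used by \citet{Portnoy88} and \citet{HP93}. Tightness through moments
of increments goes back to Kolmogorov and \citet{Chentsov56}; see
\citet{Billingsley68}, and \citet{Shorack73} for empirical processes of
non-identically distributed data.

Several recent papers treat neighboring problems. \citet{CGWW26} study two-way
quantile regression at a fixed quantile, using a weighted projection of the
scores and convexity. \citet{YLZ26} analyze a penalized estimator for binary
networks through Newton iteration and an approximate inverse Hessian.
\citet{Szini26} estimates distribution regression coefficients by conditional
likelihood, with joint inference at finitely many thresholds. For a continuum of
thresholds, we know of no earlier proof other than that of CFW.

\medskip
\paragraph{\textbf{Plan of the paper}}
Sections \ref{sec:model} and \ref{sec:est} recall the model and the estimators.
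Section \ref{sec:theory} states the theorems and compares their formulation with
that of CFW. The Appendix derives them from four lemmas, which are proved in the
Supplementary Appendix at the end of the paper.

\medskip
\paragraph{\textbf{Notation}}
An \emph{array} is a vector $u=(u_{ij})$ indexed by the set $\mD$ of observed
pairs, with $u_{ij}=0$ by convention for other pairs. Products and functions of
arrays are taken entry by entry. We write $\sum u$ for the sum over $\mD$,
$u_{i+}$ and $u_{+j}$ for row and column sums, $\|u\|_p$ for the unnormalized
$\ell_p$ norm, and $\|u\|=\|u\|_2$. The Euclidean norm of any other vector or
matrix is $|\cdot|$. The array $\alpha\oplus\gamma$ has entries
$\alpha_i+\gamma_j$ on $\mD$. The relation $a\lesssim b$ means $a\le Cb$ for all
large $n$, with $C$ independent of $n$, $i$, $j$ and the threshold $y$, and
$a\asymp b$ means $a\lesssim b\lesssim a$. \emph{All $O_P$ and $o_P$ statements
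are uniform in $y$}: they refer to the supremum over $y\in\mY$. We usually omit
the argument $y$.

\section{Model and Parameters of Interest}\label{sec:model}

The data are scalar outcomes $y_{ij}$ and covariates $x_{ij}\in\RR^{d_x}$ for
$(i,j)\in\mD\subseteq\{1,\dots,I\}\times\{1,\dots,J\}$. The dimension $d_x$ is
fixed and $n$ is the number of pairs in $\mD$. As in CFW, we condition on the
covariates and unobserved effects throughout, and so treat them as constants.
For thresholds $y$ in a fixed set $\mY\subset\RR$, the distribution regression
(DR) model is
\begin{equation}\label{eq:model}
\mathrm{P}(y_{ij}\le y)=\Lambda(\pi_{ij}(y)),\qquad
\pi_{ij}(y)=x_{ij}'\beta(y)+\alpha_i(y)+\gamma_j(y),
\end{equation}
where $\Lambda(t)=1/(1+e^{-t})$. The index $\pi(y)$ thus belongs to the second
of the linear spaces
\[
\mA=\{\alpha\oplus\gamma:\alpha\in\RR^I,\ \gamma\in\RR^J\},\qquad
\mS=\{x'b+\phi: b\in\RR^{d_x},\ \phi\in\mA\}.
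\]
For $k\in\mK\subseteq\{0,1\}$, let $x_k=(x_{ij,k})$ be the covariates with the
treatment set to its $k$th counterfactual level. The parameters of interest are
$\beta(y)$ and the vector $F(y)=(F_k(y))_{k\in\mK}$ of counterfactual
distributions,
\[
F_k=\frac1n\sum\Lambda(\pi_k),\qquad \pi_k=\pi+(x_k-x)'\beta .
\]

\section{Fixed Effects Estimation}\label{sec:est}

At each threshold, the fitted index
$\widehat\pi=x'\widehat\beta+\widehat\alpha\oplus\widehat\gamma$ minimizes the
negative logit log-likelihood
\begin{equation}\label{eq:lik}
\mL(p)=\sum_{(i,j)\in\mD}\bigl[\log(1+e^{p_{ij}})-1\{y_{ij}\le y\}\,p_{ij}\bigr]
\end{equation}
over $p\in\mS$. We set $\widehat\pi=0$ if there is no minimizer. The
distributions are estimated by
\[
\widehat F_k=\frac1n\sum\Lambda(\widehat\pi_k),\qquad
\widehat\pi_k=\widehat\pi+(x_k-x)'\widehat\beta .
\]
The score of an observation and its variance are
\[
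\eps_{ij}=1\{y_{ij}\le y\}-\Lambda(\pi_{ij}),\qquad
\omega_{ij}=\Lambda(\pi_{ij})[1-\Lambda(\pi_{ij})].
\]
The gradient of $\mL$ at $p$ is $\Lambda(p)-\Lambda(\pi)-\eps$, so a minimizer
satisfies the likelihood equations
\begin{equation}\label{eq:foc}
\sum g\,[\Lambda(\widehat\pi)-\Lambda(\pi)]=\sum g\,\eps
\qquad\text{for all } g\in\mS .
\end{equation}

\section{Asymptotic Theory}\label{sec:theory}

\begin{assumption}[Sampling and Model Conditions]\label{ass}
There are positive constants $c_1,c_2,c_3$, not depending on $n$, for which the
following hold.
\begin{itemize}
\item[(i)] Sampling: the outcomes $y_{ij}$, $(i,j)\in\mD$, are independent.
\item[(ii)] Model: \eqref{eq:model} holds at every $y\in\mY$.
\item[(iii)] Boundedness: $|x_{ij}|$, $|x_{ij,k}|$ and $|\pi_{ij}(y)|$ never
exceed $c_1$.
\item[(iv)] Smoothness: $\mY$ is a finite union of disjoint bounded intervals,
called \emph{pieces}, which may be single points. On each piece, every
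$y\mapsto\mathrm{P}(y_{ij}\le y)$ is Lipschitz with constant $c_1$.
\item[(v)] Missing data: at most $c_2$ pairs are missing from any row or column.
\item[(vi)] Non-collinearity: $\|x'b+\phi\|^2\ge c_3\,n|b|^2$ for all
$b\in\RR^{d_x}$ and $\phi\in\mA$.
\item[(vii)] Asymptotics: $n\to\infty$, and $I/J$ has a positive finite limit.
\end{itemize}
\end{assumption}

\begin{remark}[Assumption \ref{ass}]
Only (iii) and (iv) differ in form from Assumption 1 of CFW. Part (iv) is weaker
than theirs. It includes a finite set, an interval with bounded densities, and
mass points at the ends of that interval, since an endpoint can be a piece of
its own.

In (iii), CFW list bounds on $x_{ij}$, $\alpha_i(y)$ and $\gamma_j(y)$. Their
proofs also take the counterfactual covariates and the index to be bounded; see
the end of the proof of their Theorem 1 and Step 1 in the proof of their Lemma
3. The first bound holds for all the treatment levels that they propose. The
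second follows from their listed bounds when $\mY$ is finite or a closed
interval, because $\pi_{ij}(y)$ lies between its values at $\min\mY$ and
$\max\mY$. For other intervals it cannot be omitted.\footnote{Take $\mY=(0,1]$,
binary $x_{ij}$ and $\pi_{ij}(y)=x_{ij}\log y+y$. If $y$ is below all the
outcomes with $x_{ij}=1$, then \eqref{eq:lik} has no minimizer.} \qed
\end{remark}

\subsection{Asymptotic Distribution of the Uncorrected Estimator}
\label{sec:defs}

Let $\Lambda^{(r)}$ and $\Lambda^{(r)}_k$ be the arrays of $r$th derivatives of
$\Lambda$ at $\pi$ and $\pi_k$, so that $\Lambda^{(1)}=\omega$. Let $\Pi$ be the
orthogonal projection onto $\mA$ for the inner product $\sum\omega uv$, applied
to each component of a vector-valued array. Define
\begin{gather*}
\tx=x-\Pi x,\qquad \tx_k=x_k-\Pi x,\qquad
\Psi_k=\Pi\bigl(\Lambda^{(1)}_k/\omega\bigr),\\
W=\frac1n\sum\omega\,\tx\,\tx',\qquad
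\partial_\beta F_k=\frac1n\sum\Lambda^{(1)}_k\tx_k',\qquad
\Xi_k=\Psi_k+\partial_\beta F_k\,W^{-1}\tx .
\end{gather*}
Omitting $k$ from $\Xi_k$, and from $q^{(F)}_k$ below, means stacking over
$k\in\mK$. Put $\Omega=n^{-1}\sum\omega\,\Xi\,\Xi'$. All the biases are values
of the two linear maps
\[
B[q]=\frac1{2I}\sum_{i=1}^I\frac{q_{i+}}{\omega_{i+}},\qquad
D[q]=\frac1{2J}\sum_{j=1}^J\frac{q_{+j}}{\omega_{+j}} .
\]
We write $B^{(\beta)},D^{(\beta)}$ for their values at $q^{(\beta)}$, and
$B^{(F)},D^{(F)}$ for their values at $q^{(F)}$, where
\[
q^{(\beta)}=-\Lambda^{(2)}W^{-1}\tx,\qquad
q^{(F)}_k=\Lambda^{(2)}_k-\Lambda^{(2)}\Xi_k .
\]
These are the bias terms of CFW. In particular, linearity gives their
decomposition $B^{(F)}_k=B^{(\Lambda)}_k+\partial_\beta F_k\,B^{(\beta)}$ with
$B^{(\Lambda)}_k=B[\Lambda^{(2)}_k-\Lambda^{(2)}\Psi_k]$, and likewise for
$D^{(F)}_k$.

\begin{theorem}[FCLT for the Uncorrected Estimators; CFW, Theorem 1]
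\label{th:main}
Under Assumption \ref{ass}, with probability tending to one, \eqref{eq:lik} has
a unique minimizer in $\mS$ at every $y\in\mY$. Uniformly in $y$,
\begin{align}
\sqrt n\Bigl[\widehat\beta-\beta-\frac In B^{(\beta)}-\frac Jn D^{(\beta)}\Bigr]
&=\frac1{\sqrt n}\sum W^{-1}\tx\,\eps+O_P(n^{-1/12}),\label{eq:beta}\\
\sqrt n\Bigl[\widehat F-F-\frac In B^{(F)}-\frac Jn D^{(F)}\Bigr]
&=\frac1{\sqrt n}\sum \Xi\,\eps+O_P(n^{-1/12}).\label{eq:F}
\end{align}
Suppose also that, for all $y_1\le y_2$ in $\mY$, the limits
\begin{equation}\label{eq:limits}
\begin{split}
\overline V(y_1,y_2)&=\lim_{n\to\infty}\frac1n\sum
\Lambda(\pi(y_1))\,[1-\Lambda(\pi(y_2))]\;\tx(y_1)\,\tx(y_2)',\\
\overline\Omega(y_1,y_2)&=\lim_{n\to\infty}\frac1n\sum
\Lambda(\pi(y_1))\,[1-\Lambda(\pi(y_2))]\;\Xi(y_1)\,\Xi(y_2)'
\end{split}
\end{equation}
exist. Set $\overline V(y_2,y_1)=\overline V(y_1,y_2)'$,
$\overline\Omega(y_2,y_1)=\overline\Omega(y_1,y_2)'$ and
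$\overline W(y)=\overline V(y,y)$. Then the left sides of \eqref{eq:beta} and
\eqref{eq:F} converge weakly, in $\ell^\infty(\mY)^{d_x}$ and
$\ell^\infty(\mY)^{|\mK|}$, to tight centered Gaussian processes $Z^{(\beta)}$
and $Z^{(F)}$. Their covariance functions are
$\overline W(y_1)^{-1}\overline V(y_1,y_2)\overline W(y_2)^{-1}$ and
$\overline\Omega(y_1,y_2)$.
\end{theorem}

\begin{remark}[Comparison with the original statement]
CFW obtain a remainder of $o_P(1)$. The rate $n^{-1/12}$ is a by-product of our
proof and is not claimed to be sharp. CFW print \eqref{eq:limits} with the
ordering $y_1\ge y_2$. We have corrected this misprint, since
\begin{equation}\label{eq:cov}
\Ep[\eps_{ij}(y_1)\eps_{ij}(y_2)]
=\Lambda(\pi_{ij}(y_1))\,[1-\Lambda(\pi_{ij}(y_2))]
\qquad\text{for } y_1\le y_2 .
\end{equation}
Their probability limits appear here as ordinary limits because the averages are
constant given the covariates and effects. \qed
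\end{remark}

\subsection{Bias Corrections}

By Assumption \ref{ass}(vi), $\pi$ determines $\beta$, and hence every quantity
defined before Theorem \ref{th:main}. A hat indicates evaluation at
$\widehat\pi$ in place of $\pi$. The corrected estimators of CFW are
\[
\widetilde\beta=\widehat\beta-\frac In\widehat B^{(\beta)}
-\frac Jn\widehat D^{(\beta)},\qquad
\widetilde F=\widehat F-\frac In\widehat B^{(F)}-\frac Jn\widehat D^{(F)} .
\]

\begin{theorem}[FCLT for the Corrected Estimators; CFW, Theorem 2]\label{th:bc}
If Assumption \ref{ass} holds and the limits \eqref{eq:limits} exist, then
$\sqrt n(\widetilde\beta-\beta)$ and $\sqrt n(\widetilde F-F)$ converge weakly
to $Z^{(\beta)}$ and $Z^{(F)}$ in the spaces of Theorem \ref{th:main}. In
addition, uniformly in $y$,
\[
\widehat W(y)^{-1}=\overline W(y)^{-1}+o_P(1),\qquad
\widehat\Omega(y)=\overline\Omega(y,y)+o_P(1).
\]
\end{theorem}

\section{Conclusion}

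The limit theory of fixed effects DR follows from a Euclidean bound on the
distance between the estimation error of the index and an explicit
approximation. We have not revisited the multiplier bootstrap of CFW or their
conversion of distribution bands into quantile bands, both of which take
Theorems \ref{th:main} and \ref{th:bc} as inputs. Like the original proof, ours
uses a bounded index and an almost complete panel, so it does not cover sparse
networks.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs of Main Text Results}

Assumption \ref{ass} is in force from now on. Put $N=\sqrt n$. Then
$\omega_{ij}\asymp1$, and $I$, $J$, $\omega_{i+}$ and $\omega_{+j}$ are all
$\asymp N$. Our approximation to $\widehat\pi-\pi$ is
\begin{equation}\label{eq:z}
z=a\oplus b,\qquad a_i=\frac{\eps_{i+}}{\omega_{i+}},\qquad
b_j=\frac{\eps_{+j}}{\omega_{+j}} .
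\end{equation}

\subsection{Technical Lemmas}

The first lemma is deterministic.

\begin{lemma}[Design]\label{lem:design}
\textup{(i)} Every $u\in\mS$ can be written as
$u=x'\beta_u+\alpha\oplus\gamma$ with
\[
n|\beta_u|^2+J|\alpha|^2+I|\gamma|^2\lesssim\|u\|^2 .
\]
The slope $\beta_u$ is unique, and $\|u\|_\infty\lesssim N^{-1/2}\|u\|$.

\textup{(ii)} As functions on $\{\pi\in\mS:\|\pi\|_\infty\le c_1+1\}$, all the
entries of $\omega$, $\tx$, $W^{-1}$, $\Xi$, $\Omega$, $q^{(\beta)}$, $q^{(F)}$
and the four bias terms are bounded and Lipschitz with respect to
$\|\cdot\|_\infty$. The constants do not depend on $n$ or on the entry.
\end{lemma}

Call a nonrandom function of $y$ \emph{regular} if its entries are bounded, and
Lipschitz on each piece of $\mY$, with constants that do not depend on $n$ or on
the entry. Assumption \ref{ass}(iii)--(iv) makes $\pi$ regular, because
$\Lambda^{-1}$ is Lipschitz on compact subsets of $(0,1)$. So everything listed
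in Lemma \ref{lem:design}(ii) is regular. Products and averages of regular
functions are regular, as are reciprocals of those bounded away from zero, such
as $N/\omega_{i+}$.

Halving each piece $\ell$ times partitions $\mY$ into $\lesssim2^\ell$
\emph{cells of level $\ell$}, each of length $\lesssim2^{-\ell}$. A one-point
piece is a cell at every level. Let $[y]_\ell$ be the midpoint of the cell of
level $\ell$ that contains $y$. For a process $G$, write
\[
\|G\|_*=\Bigl(\Ep\sup_{y\in\mY}|G(y)|^4\Bigr)^{1/4}.
\]
Whenever we take the expectation of a supremum, the process is right-continuous
on each cell of some level, so the supremum is measurable.

\begin{lemma}[Sums of scores]\label{lem:max}
Let $g$ be a regular array, let $\mE\subseteq\mD$ have $m\ge1$ elements, and set
$G=m^{-1/2}\sum_{e\in\mE}g_e\eps_e$. Then
\[
\|G\|_*\lesssim1,\qquad
\|G-G([\,\cdot\,]_\ell)\|_*\lesssim2^{-\ell/4}\quad\text{if } 1\le2^\ell\le m .
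\]
The constants do not depend on $\mE$ or $\ell$, and depend on $g$ only through
its bound and Lipschitz constant.
\end{lemma}

The next lemma says that $z$ is small, that it almost solves the linearized
likelihood equations, and that its square produces the bias.

\begin{lemma}[Properties of $z$]\label{lem:z}
Uniformly in $y$,
\begin{itemize}
\item[(i)] $\|z\|_4=O_P(1)$ and $\|z\|_\infty=O_P(N^{-1/4})$;
\item[(ii)] $\sup\{|\sum u\,(\eps-\omega z)|:u\in\mS,\ \|u\|\le1\}=O_P(1)$;
\item[(iii)] $\frac12\sum qz^2=I\,B[q]+J\,D[q]+O_P(N^{5/6})$ for each regular
array $q$.
\end{itemize}
\end{lemma}

\begin{lemma}[Approximation of the fitted index]\label{lem:fit}
With probability tending to one, $\mL$ has a unique minimizer in $\mS$ at every
$y\in\mY$. Uniformly in $y$, $\|\widehat\pi-\pi-z\|=O_P(1)$.
\end{lemma}

\subsection{Proof of Main Text Theorems}

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
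We work on the event in Lemma \ref{lem:fit}. Write $\delta=\widehat\pi-\pi$ and
$\delta_k=\widehat\pi_k-\pi_k=\delta+(x_k-x)'(\widehat\beta-\beta)$.

\smallskip\noindent\emph{Part 1: Taylor expansion.}
The array $\delta-z\in\mS$ has norm $O_P(1)$, and its slope is
$\widehat\beta-\beta$ because $z\in\mA$. Lemma \ref{lem:design}(i) gives
$|\widehat\beta-\beta|=O_P(n^{-1/2})$. Hence $\|\delta_k-z\|=O_P(1)$ as well.

The first three derivatives of $\Lambda$ are bounded on $\RR$. Expanding first
in $t$ and then in $s$, we have for all real $p,s,t$
\[
\bigl|\Lambda(p+s+t)-\Lambda(p)-\Lambda'(p)(s+t)-\tfrac12\Lambda''(p)s^2\bigr|
\lesssim|s|^3+|st|+t^2 .
\]
Apply this to each entry, with $s=z$ and with $t=\delta-z$ or $t=\delta_k-z$.
Since $\|z\|\le N^{1/2}\|z\|_4$, Lemma \ref{lem:z}(i) shows that the right side
sums to at most $\|z\|\|z\|_4^2+\|z\|\|t\|+\|t\|^2=O_P(N^{1/2})$. Thus
\begin{align}
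\Lambda(\widehat\pi)-\Lambda(\pi)
&=\omega\delta+\tfrac12\Lambda^{(2)}z^2+\rho,\label{eq:t1}\\
\Lambda(\widehat\pi_k)-\Lambda(\pi_k)
&=\Lambda^{(1)}_k\delta_k+\tfrac12\Lambda^{(2)}_kz^2+\rho_k,\label{eq:t2}
\end{align}
where $\|\rho\|_1+\|\rho_k\|_1=O_P(N^{1/2})$. Substituting \eqref{eq:t1} in
\eqref{eq:foc} gives, for any $g=g(y)\in\mS$ with $\|g\|_\infty\lesssim1$,
\begin{equation}\label{eq:master}
\sum\omega g\delta=\sum g\eps-\tfrac12\sum g\Lambda^{(2)}z^2+O_P(N^{1/2}).
\end{equation}

\smallskip\noindent\emph{Part 2: Choice of $g$.}
With $\phi=\Pi\delta\in\mA$, we have $\delta=\tx'(\widehat\beta-\beta)+\phi$ and
$\delta_k=\tx_k'(\widehat\beta-\beta)+\phi$. In the weighted inner product,
both $\tx$ and $\Psi_k-\Lambda^{(1)}_k/\omega$ are orthogonal to $\mA$, while
$\Psi_k\in\mA$. Therefore
\[
\sum\omega\tx\delta=nW(\widehat\beta-\beta),\qquad
\sum\omega\Psi_k\delta=\sum\omega\Psi_k\phi=\sum\Lambda^{(1)}_k\phi .
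\]
This yields the exact identities
\[
n(\widehat\beta-\beta)=\sum\omega\,(W^{-1}\tx)\,\delta,\qquad
\sum\Lambda^{(1)}_k\delta_k=\sum\omega\,\Xi_k\,\delta .
\]
The components of $W^{-1}\tx$ and $\Xi$ are bounded elements of $\mS$, so we can
use them as $g$ in \eqref{eq:master}. Together with \eqref{eq:t2}, this gives
\begin{align*}
n(\widehat\beta-\beta)
&=\sum W^{-1}\tx\,\eps+\tfrac12\sum q^{(\beta)}z^2+O_P(N^{1/2}),\\
n(\widehat F-F)&=\sum\Xi\,\eps+\tfrac12\sum q^{(F)}z^2+O_P(N^{1/2}).
\end{align*}
Now apply Lemma \ref{lem:z}(iii) and divide by $N$. Since $N^{-1/6}=n^{-1/12}$,
we obtain \eqref{eq:beta} and \eqref{eq:F}.

\smallskip\noindent\emph{Part 3: Weak convergence.}
We use the following criterion \citep[Theorems 1.5.4 and 1.5.6]{VW96}. Bounded
processes $G_n$ on a set $T$ converge weakly in $\ell^\infty(T)$ to a tight
limit if their finite-dimensional distributions converge and, for every
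$\eta>0$, some finite partition $(T_h)$ of $T$ satisfies
\[
\limsup_{n\to\infty}\mathrm{P}\Bigl(\max_h\sup_{s,t\in T_h}
|G_n(s)-G_n(t)|>\eta\Bigr)<\eta .
\]
Vector-valued processes are covered by including the coordinate in the index.

Let $G_n$ be the leading term on the right of \eqref{eq:beta} or \eqref{eq:F}.
Its summands are independent, centered and uniformly $O(n^{-1/2})$. Its
covariance function converges to the stated one by \eqref{eq:cov} and
\eqref{eq:limits}, because $W(y)\to\overline W(y)$ and $W^{-1}$ is bounded. The
Lindeberg theorem therefore gives the Gaussian finite-dimensional limits. By
Lemma \ref{lem:max} with $\mE=\mD$ and Markov's inequality, the cells of a
sufficiently high fixed level form the required partition.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:bc}]
Lemmas \ref{lem:design}(i), \ref{lem:z}(i) and \ref{lem:fit} give
\[
\|\widehat\pi-\pi\|_\infty
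\lesssim\|z\|_\infty+N^{-1/2}\|\widehat\pi-\pi-z\|=o_P(1).
\]
By Lemma \ref{lem:design}(ii), the estimates of the bias terms, of $W^{-1}$ and
of $\Omega$ then have errors $o_P(1)$. As $I/\sqrt n$ and $J/\sqrt n$ are
bounded, the weak limits follow from Theorem \ref{th:main}. Finally, $W^{-1}$
and $\Omega$ are regular, so their pointwise convergence to
$\overline W(y)^{-1}$ and $\overline\Omega(y,y)$ is uniform on $\mY$.
\end{proof}

\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section*{Supplementary Appendix}

\begin{proof}[\bf Proof of Lemma \ref{lem:design}]
(i) Take any representation of $u$, and move a constant from $\gamma$ to
$\alpha$ so that $\sum_j\gamma_j=0$. Assumption \ref{ass}(vi) gives
$n|\beta_u|^2\lesssim\|u\|^2$; the case $u=0$ shows that $\beta_u$ is unique.
Since $x$ is bounded, it follows that $\|\alpha\oplus\gamma\|\lesssim\|u\|$. The
sum of $(\alpha_i+\gamma_j)^2$ over all $IJ$ pairs equals
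$J|\alpha|^2+I|\gamma|^2$. The missing pairs contribute at most
$2c_2(|\alpha|^2+|\gamma|^2)$, which is at most half of the total once
$I,J\ge4c_2$. This proves the displayed bound. The last claim follows from
$\|u\|_\infty\le c_1|\beta_u|+|\alpha|+|\gamma|$.

(ii) On the given set, $\omega_{ij}\asymp1$. We first show that
\begin{equation}\label{eq:Pi}
\|\Pi h\|_\infty\lesssim\|h\|_\infty\qquad\text{for every array } h.
\end{equation}
Write $\Pi h=\alpha\oplus\gamma$ as in (i). A projection does not increase the
weighted norm, so $\|\Pi h\|\lesssim\sqrt n\,\|h\|_\infty$. By (i),
$J^{-1}\sum_j|\gamma_j|\le J^{-1/2}|\gamma|\lesssim\|h\|_\infty$. The normal
equations are
\[
\omega_{i+}\alpha_i=\sum_j\omega_{ij}(h_{ij}-\gamma_j),\qquad
\omega_{+j}\gamma_j=\sum_i\omega_{ij}(h_{ij}-\alpha_i).
\]
The first gives $|\alpha_i|\lesssim\|h\|_\infty$, and the second then gives
$|\gamma_j|\lesssim\|h\|_\infty$. This proves \eqref{eq:Pi}.

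Let $\omega^\circ$ and $\Pi^\circ$ correspond to another index $\pi^\circ$ in
the set, and put $v=h-\Pi^\circ h$. Then $\sum\omega^\circ v\phi=0$ for all
$\phi\in\mA$, which says that $\Pi(\omega^\circ v/\omega)=0$. Hence
\[
\Pi h-\Pi^\circ h=\Pi v=\Pi\bigl[(1-\omega^\circ/\omega)\,v\bigr],
\]
and \eqref{eq:Pi} gives
$\|\Pi h-\Pi^\circ h\|_\infty\lesssim\|\pi-\pi^\circ\|_\infty\|h\|_\infty$. So
$\Pi$ is bounded and Lipschitz in $\pi$, as an operator in the maximum norm.

By (i), $|\beta_u|\lesssim\|u\|_\infty$ on $\mS$, so the linear map
$\pi\mapsto\pi_k$ is bounded in the maximum norm. By Assumption \ref{ass}(vi),
the eigenvalues of $W$ are bounded away from zero, and so are $\omega_{ij}$,
$\omega_{i+}/N$ and $\omega_{+j}/N$. Every quantity in (ii) is built from $x$,
$x_k$ and derivatives of $\Lambda$ at $\pi$ and $\pi_k$ by a fixed number of
operations. These are sums, products, averages, applications of $\Pi$, and
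inversions of the quantities just listed. Each preserves the property of being
bounded and Lipschitz.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:max}]
If $\xi_e$ are independent and centered, with $|\xi_e|\lesssim1$ and total
variance $\sigma^2$, then
\begin{equation}\label{eq:four}
\Ep\Bigl(\sum_e\xi_e\Bigr)^4\le3\sigma^4+\sum_e\Ep\xi_e^4
\lesssim\sigma^4+\sigma^2 .
\end{equation}
For $s<t$ in the same piece, regularity gives
\begin{equation}\label{eq:inc}
|g_e(t)\eps_e(t)-g_e(s)\eps_e(s)|\lesssim(t-s)+1\{s<y_e\le t\}.
\end{equation}
The right side has second moment $\lesssim t-s$. By \eqref{eq:four},
\[
\Ep|G(t)-G(s)|^4\lesssim(t-s)^2+(t-s)/m .
\]
Choose $L$ with $2^L\le m<2^{L+1}$. For $1\le r\le L$, the difference
$G([y]_r)-G([y]_{r-1})$ ranges over $\lesssim2^r$ increments as $y$ varies. Each
has fourth moment $\lesssim4^{-r}$. Bounding the maximum of the fourth powers by
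their sum, we get
\begin{equation}\label{eq:link}
\|G([\,\cdot\,]_r)-G([\,\cdot\,]_{r-1})\|_*\lesssim2^{-r/4}.
\end{equation}

For a cell $T$ of level $L$, let $\nu_T$ count the $e\in\mE$ for which
$y\mapsto1\{y_e\le y\}$ is not constant on $T$. This is a sum of independent
Bernoulli variables, with $\Ep\nu_T\lesssim m2^{-L}\le2$ by Assumption
\ref{ass}(iv). Hence $\Ep\nu_T^4\lesssim1$ by \eqref{eq:four}. For $y\in T$,
\eqref{eq:inc} gives $|G(y)-G([y]_L)|\lesssim m^{-1/2}(1+\nu_T)$. Summing fourth
powers over the $\lesssim m$ cells yields
\[
\|G-G([\,\cdot\,]_L)\|_*\lesssim m^{-1/4}\le2^{-L/4}.
\]
Adding \eqref{eq:link} over $\ell<r\le L$ proves the second claim. The first
follows from the case $\ell=0$, because \eqref{eq:four} gives
$\Ep G(y)^4\lesssim1$ at each of the finitely many midpoints of level zero.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:z}]
Lemma \ref{lem:max} applies to $\sqrt N a_i$ and $\sqrt N b_j$, with $\mE$ a row
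or a column. Thus
\begin{equation}\label{eq:ab}
\|a_i\|_*+\|b_j\|_*\lesssim N^{-1/2}.
\end{equation}
For regular $q$ and fixed $i$,
\[
\sum_jq_{ij}b_j=\frac1{\sqrt n}\sum_{(i',j)\in\mD}
\frac{Nq_{ij}}{\omega_{+j}}\,\eps_{i'j},
\]
and the weights are regular with constants that do not depend on $i$. Lemma
\ref{lem:max} with $\mE=\mD$, and the same argument for fixed $j$, give
\begin{equation}\label{eq:mix}
\Bigl\|\sum_jq_{ij}b_j\Bigr\|_*+\Bigl\|\sum_iq_{ij}a_i\Bigr\|_*\lesssim1 .
\end{equation}

(i) By \eqref{eq:ab}, $\Ep\sup_y\sum z^4\lesssim nN^{-2}=1$ and
$\Ep\sup_y(\sum_ia_i^4+\sum_jb_j^4)\lesssim N^{-1}$. Both claims follow from
Markov's inequality.

(ii) Let $r=\eps-\omega z$. By the definition \eqref{eq:z},
\begin{gather*}
r_{i+}=-\sum_j\omega_{ij}b_j,\qquad r_{+j}=-\sum_i\omega_{ij}a_i,\\
\sum xr=\sum_{(i,j)\in\mD}\Bigl(x_{ij}-\frac{(\omega x)_{i+}}{\omega_{i+}}
-\frac{(\omega x)_{+j}}{\omega_{+j}}\Bigr)\eps_{ij}.
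\end{gather*}
Apply \eqref{eq:mix} to the first two expressions and Lemma \ref{lem:max} to the
third. This shows that
\[
\kappa^2=\frac1n\Bigl|\sum xr\Bigr|^2+\frac1J\sum_ir_{i+}^2
+\frac1I\sum_jr_{+j}^2
\]
satisfies $\Ep\sup_y\kappa^2\lesssim1$. For $u\in\mS$ written as in Lemma
\ref{lem:design}(i), the Cauchy--Schwarz inequality gives
\[
\Bigl|\sum ur\Bigr|
=\Bigl|\beta_u'\sum xr+\sum_i\alpha_ir_{i+}+\sum_j\gamma_jr_{+j}\Bigr|
\lesssim\kappa\|u\| .
\]

(iii) Expand the square:
\[
\sum qz^2=\sum_iq_{i+}a_i^2+\sum_jq_{+j}b_j^2+2\sum_ia_i\sum_jq_{ij}b_j .
\]
By \eqref{eq:ab}, \eqref{eq:mix} and Cauchy--Schwarz, the last term is
$O_P(N^{1/2})$. The other two are symmetric, so we treat the first.

The processes $\xi_i=q_{i+}a_i^2$ are independent. They satisfy
$\Ep\xi_i=q_{i+}/\omega_{i+}$, so that $\sum_i\Ep\xi_i=2I\,B[q]$, and
$\Ep\xi_i^2\lesssim1$ by \eqref{eq:ab}. Thus $R=\sum_i(\xi_i-\Ep\xi_i)$ has
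variance $\lesssim N$ at each $y$. Summing over the midpoints of level $\ell$
gives $\Ep\sup_yR([y]_\ell)^2\lesssim2^\ell N$. Next write
$\xi_i=(q_{i+}/N)G_i^2$ with $G_i=\sqrt Na_i$. The first factor is regular, so
\[
|\xi_i(y)-\xi_i([y]_\ell)|\lesssim
2^{-\ell}\sup_{\mY}G_i^2+|G_i(y)-G_i([y]_\ell)|\,\sup_{\mY}|G_i| .
\]
If $2^\ell\le J-c_2$, Lemma \ref{lem:max} and Cauchy--Schwarz show that the
supremum of this over $y$ has expectation $\lesssim2^{-\ell/4}$. The same bound
then holds for $\sup_y|\Ep\xi_i(y)-\Ep\xi_i([y]_\ell)|$. Therefore
\[
\Ep\sup_y|R(y)|\lesssim(2^\ell N)^{1/2}+N2^{-\ell/4}.
\]
Taking $2^\ell\asymp N^{2/3}$ makes both terms of order $N^{5/6}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:fit}]
The gradient of $\mL$ at $\pi+z$ is $\Lambda(\pi+z)-\Lambda(\pi)-\eps$. It
differs from $-(\eps-\omega z)$ by an array with entries $O(z_{ij}^2)$, whose
Euclidean norm is $\lesssim\|z\|_4^2$. By Lemma \ref{lem:z}(i)--(ii), there is a
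random variable $K\ge1$ with $K=O_P(1)$ such that
\[
\Bigl|\sum u\,\nabla\mL(\pi+z)\Bigr|\le K\|u\|
\qquad\text{for all } u\in\mS \text{ and } y\in\mY .
\]

Suppose that $\sup_y\|z\|_\infty\le1$. By Lemma \ref{lem:design}(i), the entries
of $\pi+z+u$ are bounded by a constant on the ball
$\{u\in\mS:\|u\|\le N^{1/2}\}$. The Hessian of $\mL$ at $p$ is diagonal with
entries $\Lambda'(p_{ij})$. So there is a constant $\lambda>0$ such that, on
this ball and for all $y$,
\[
\mL(\pi+z+u)-\mL(\pi+z)\ge-K\|u\|+\lambda\|u\|^2 .
\]
Suppose also that $2K/\lambda\le N^{1/2}$. The right side is positive when
$\|u\|=2K/\lambda$. Hence the minimum over $\{u\in\mS:\|u\|\le2K/\lambda\}$ is
attained in the interior. Since $\pi+z\in\mS$ and $\mL$ is strictly convex, this
point gives the unique minimizer of $\mL$ on $\mS$. Thus
$\|\widehat\pi-\pi-z\|\le2K/\lambda$ for all $y$. Both suppositions hold with
probability tending to one, by Lemma \ref{lem:z}(i) and $K=O_P(1)$.
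\end{proof}

\end{document}
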